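# Computing the Stationary Distribution Locally, *Simply*

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Ozdaglar and Shah estimate the stationary probability of one state of a Markov chain (MC) from truncated return times, at a cost bounded independently of the MC. We give a short, self-contained proof of their guarantees for the unchanged algorithm. The algorithm chooses each sample size from the previous estimate. One deviation inequality, valid for every sample size, turns this feedback into a deterministic linear recursion. The truncation bias is then bounded by a telescoping sum, and the tail of the return time by a one-step inequality. We also correct the base and rounding of the logarithm in their bound on the number of iterations.

## 1 Introduction

When an MC is very large, one may want the stationary probability $\pi_i$ of a single state without computing the others. Lee, Ozdaglar and Shah [1] estimate it by running walks from $i$ until they return or reach a length cap, and doubling the cap until a stopping test is met.

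Their main theorem (Theorem 3.1 of [1]) says that, with probability greater than $1-\alpha$, the estimate never falls below $\pi_i/(1+\epsilon)$ and the algorithm uses $\tilde O(\ln(1/\alpha)/(\epsilon^3\Delta))$ steps. Here $\Delta$ is the threshold below which a state counts as unimportant. Their Theorem 3.2 adds a two-sided error bound for finite MCs.

In this paper we prove both theorems from first principles. Their remaining theorems follow by the same methods, and we include them under the original numbers. One statement needs correcting: the bound $t_{\max}\le\ln(1/(\epsilon\Delta))$ on the number of iterations is false as printed. We prove $t_{\max}\le 1+\log_2(1/(\epsilon\Delta))$, and Section 4 shows that the integer part of this bound is attained.

The main simplification concerns the adaptive sample size $N_t$, which is inversely proportional to the previous mean walk length $\hat T_{t-1}$. A relative-error Chernoff bound is useful at iteration $t$ only once iteration $t-1$ is known to be accurate. We use instead an inequality that holds after every history and has an error term proportional to $1/N_t$. This term is at most linear in $\hat T_{t-1}$, so after one union bound the argument is deterministic. The same inequality controls the fraction of truncated walks.

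**Related Work.** The only earlier proof we know is that of Lee, Ozdaglar and Shah, given in their extended version [2]. It compares with ours as follows.

| Task | In [1, 2] | Here |
|---|---|---|
| Sampling error | Chernoff bounds, each relying on the previous estimate | One inequality and a linear recursion |
| Truncation bias | Conditioning, and the hitting-time formula of Aldous and Fill [3] | A telescoping sum |
| Tail, finite MC | Markov's inequality iterated over blocks of time | A one-step inequality |
| Tail, countable MC | An argument built on Hajek's hitting-time theorem [4] | The same one-step inequality |

We keep from [1] the termination argument and the division of the error into bias and sampling error. Our bias identity is a form of Lemma 10 of [2], with a different proof.

The tools are classical. Lemma 1 is Chernoff's method [5] with the exponent fixed in advance, a device familiar in online learning [6]. The killed kernel, Poisson's equation and geometric drift are treated by Meyn and Tweedie [7]. Adding a constant to a Lyapunov function is a device used by Hairer and Mattingly [8]. Formula (2) is due to Kac [9], and our derivation of it is standard. Later work of Bressan, Peserico and Pretto [10] studies a different algorithm, for reversible MCs.

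## 2 Setup, problem statement & algorithm

Let $\{X_k\}$ be an irreducible, positive recurrent MC on a countable set $\Sigma$, with transition matrix $P$ and stationary distribution $\pi$. We do not need aperiodicity. Fix a state $i$, let $e_i$ be its indicator vector, and let $T_i=\inf\{k\ge1:X_k=i\}$.

Let $Q$ be $P$ with column $i$ replaced by zeros. Then $Qe_i=0$, $Q\mathbf 1\le\mathbf 1$, and

$$(Q^k\phi)(x)=\mathbb E_x\big[\phi(X_k)\mathbf 1_{\{T_i>k\}}\big].\tag{1}$$

Stationarity gives $\pi^\top-\pi^\top Q=\pi_ie_i^\top$. Multiplying by $Q^k\mathbf 1$ yields $\mathbb P_\pi(T_i=k+1)=\pi_i\mathbb P_i(T_i>k)$. Summing over $k$ yields

$$1=\pi_i\sum_{k\ge0}\mathbb P_i(T_i>k)=\pi_i\,\mathbb E_i[T_i].\tag{2}$$

For finite $\Sigma$, put $H_i=\max_x\mathbb E_x[T_i]$, $Z=(I-P+\mathbf 1\pi^\top)^{-1}$ and $Z_{\max}(i)=\max_x|Z_{xi}|$. Since $\pi^\top Z=\pi^\top$,

$$(I-P)Z=I-\mathbf 1\pi^\top.\tag{3}$$

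In [1], $Z$ is also written as $\sum_{k\ge0}(P^k-\mathbf 1\pi^\top)$, which differs from the inverse by $\mathbf 1\pi^\top$. Both matrices satisfy (3), which is all we use, so our results hold under either definition.

### 2.1 Problem Statement

Fix $\Delta,\epsilon,\alpha\in(0,1)$. We must bound the error of the algorithm below, its number of iterations $t_{\max}$, and its total number of steps $S$. The notation $\tilde O$ hides logarithmic factors and takes $\alpha$ to be bounded away from $1$. The explicit bounds hold for all parameter values.

### 2.2 Algorithm

This is the algorithm of [1]. Setting $\hat T_0=1$ makes its initialization a case of its update rule.

---

For $t=1,2,\dots$:

**Step 1 (Parameters).** Set $\theta_t=2^t$, $L_t=\ln(4\theta_t/\alpha)$ and

$$N_t=\left\lceil\frac{3(1+\epsilon)\theta_tL_t}{\epsilon^2\,\hat T_{t-1}}\right\rceil.\tag{4}$$

**Step 2 (Samples).** Run $N_t$ fresh independent walks from $i$, each for $\min(T_i,\theta_t)$ steps. Let $\hat T_t$ be their mean length and $\hat p_t$ the fraction with $T_i>\theta_t$. Set $\hat\pi_t=1/\hat T_t$ and $\tilde\pi_t=(1-\hat p_t)/\hat T_t$.

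**Step 3 (Stopping).** If **(a)** $\hat\pi_t<\Delta/(1+\epsilon)$, stop with output 0. Otherwise, if **(b)** $\hat p_t\hat\pi_t<\epsilon\Delta$, stop with output 1. On stopping, report $\hat\pi_t$ and $\tilde\pi_t$.

---

Thus $S=\sum_{t=1}^{t_{\max}}N_t\hat T_t$. Write $\mu_t=\mathbb E_i[\min(T_i,2^t)]$ and $p_t=\mathbb P_i(T_i>\theta_t)$, and call $\beta_t=1-\pi_i\mu_t$ the *bias*. From the definitions and (2),

$$\mu_0=1,\qquad \mu_{t-1}\le\mu_t\le2\mu_{t-1},\qquad \beta_t=\pi_i\sum_{k\ge\theta_t}\mathbb P_i(T_i>k)\ge0.\tag{5}$$

## 3 Theoretical guarantees

**Theorem 3.1.** *For every irreducible, positive recurrent MC on a countable state space and every state $i$, the following hold with probability greater than $1-\alpha$.*

1. **Correctness.** *Every iteration has $\hat\pi_t\ge\pi_i/(1+\epsilon)$. In particular, output 0 implies $\pi_i<\Delta$.*

2. **Convergence.** *The numbers of iterations and steps satisfy*

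$$t_{\max}\le1+\log_2\frac1{\epsilon\Delta},\qquad S\le\frac{580}{\epsilon^3\Delta}\ln\frac8{\alpha\epsilon\Delta}=\tilde O\left(\frac{\ln(1/\alpha)}{\epsilon^3\Delta}\right).$$

*The bound on $t_{\max}$ holds on every run.*

The proof uses one inequality, which places no condition on the sample size.

**Lemma 1.** *Let $\bar Y$ be the average of $N$ independent copies of a random variable $Y\in[0,1]$ with mean $m$. Let $L>0$ and $d=3L/(2\epsilon N)$. With probability at least $1-2e^{-L}$,*

$$(1-\epsilon/3)\,m-d\le\bar Y\le(1+\epsilon/2)\,m+d.$$

*Proof.* For real $\lambda$, convexity gives $\mathbb E e^{\lambda Y}\le1+(e^\lambda-1)m\le\exp((e^\lambda-1)m)$. By Markov's inequality applied to $e^{\lambda N\bar Y}$,

$$\lambda\bar Y\le(e^\lambda-1)m+L/N$$

except with probability at most $e^{-L}$. Take $\lambda=\pm u$ with $u=2\epsilon/3$. Use $e^u-1\le u+\frac34u^2$ and $e^{-u}-1\le-u+\frac12u^2$, valid on $[0,1]$, and divide by $u$. ∎

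*Proof of Theorem 3.1.* The truncated walks alone show that $\hat T_t\ge\hat p_t\theta_t$. An iteration that does not stop therefore has $\epsilon\Delta\le\hat p_t/\hat T_t\le1/\theta_t$. Hence $\theta_{t_{\max}}\le2/(\epsilon\Delta)$, which is the bound on $t_{\max}$.

After any history that leads to iteration $t$, the number $N_t$ is fixed and the new walks are independent. Apply Lemma 1 to their lengths divided by $\theta_t$, with $L=L_t$. It fails with probability at most $2e^{-L_t}=\alpha2^{-t-1}$. Summing over the finitely many possible $t$, the event $\mathcal E$ that it never fails has probability greater than $1-\alpha/2$.

The rest is deterministic. By (4), the error term $d_t=3L_t/(2\epsilon N_t)$ satisfies

$$\theta_td_t\le\frac\epsilon2\cdot\frac{\hat T_{t-1}}{1+\epsilon}.\tag{6}$$

So on $\mathcal E$ we have the linear recursion

$$\Big(1-\frac\epsilon3\Big)\mu_t-\frac\epsilon2\cdot\frac{\hat T_{t-1}}{1+\epsilon}\ \le\ \hat T_t\ \le\ \Big(1+\frac\epsilon2\Big)\mu_t+\frac\epsilon2\cdot\frac{\hat T_{t-1}}{1+\epsilon}.$$

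Since $\hat T_0=\mu_0$ and $\mu_{t-1}\le\mu_t$, induction gives

$$(1-5\epsilon/6)\,\mu_t\le\hat T_t\le(1+\epsilon)\,\mu_t\qquad(0\le t\le t_{\max}).\tag{7}$$

Correctness follows because $\mu_t\le1/\pi_i$.

For the cost, (5) and (7) give $\hat T_t\le2\mu_t\le4\mu_{t-1}\le24\hat T_{t-1}$. By (4), $N_t\hat T_t\le144\,\theta_tL_t/\epsilon^2+\theta_t\le145\,\theta_tL_t/\epsilon^2$. Summing the geometric series,

$$S\le290\,\epsilon^{-2}\,\theta_{t_{\max}}\ln(4\theta_{t_{\max}}/\alpha).\tag{8}$$

Substituting $\theta_{t_{\max}}\le2/(\epsilon\Delta)$ finishes the proof. ∎

### 3.1 Finite-state space Markov chains

For finite MCs the error can be bounded on both sides.

**Theorem 3.2.** *Let the MC be finite and irreducible. With probability greater than $1-\alpha$, every iteration satisfies*

$$\left|\frac{\hat\pi_t-\pi_i}{\hat\pi_t}\right|\le2(1-\epsilon)\,p_t\,Z_{\max}(i)+\epsilon\le4(1-\epsilon)\,2^{-\theta_t/(2H_i)}Z_{\max}(i)+\epsilon,$$

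*and, if the algorithm stops at (b), the left side is at most $\epsilon(3Z_{\max}(i)+1)$ in the final iteration.*

*Proof.* On $\mathcal E$, (7) gives $(1-\epsilon)(1-\beta_t)\le\pi_i\hat T_t\le1+\epsilon$. Hence, for finite or countable $\Sigma$,

$$\left|\frac{\hat\pi_t-\pi_i}{\hat\pi_t}\right|=|1-\pi_i\hat T_t|\le(1-\epsilon)\beta_t+\epsilon.\tag{9}$$

*Bias.* Let $f(x)=Z_{ii}-Z_{xi}$. Since $f(i)=0$, we have $Qf=Pf$, so (3) gives $Qf-f=e_i-\pi_i\mathbf 1$. Apply $Q^k$, sum over $0\le k<\theta_t$, and evaluate at $i$. As $Qe_i=0$, the result is $(Q^{\theta_t}f)(i)=1-\pi_i\mu_t$. Now $f\le2Z_{\max}(i)$, so (1) gives

$$\beta_t\le2p_tZ_{\max}(i).\tag{10}$$

With (9), this proves the first inequality.

*Tail.* Suppose that a function $W$ and constants $K>0$ and $\delta\in(0,1)$ satisfy

$$W\ge K,\qquad W(i)\le2K,\qquad QW\le(1-\delta)W.\tag{11}$$

Then $\mathbb P_i(T_i>k)\le(Q^kW)(i)/K\le2(1-\delta)^k$.

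The function $h(x)=\mathbb E_x[T_i]$ satisfies $Qh=h-1$. So $W=H_i+h$ lies in $[H_i,2H_i]$ and has $QW\le W-1$. Thus (11) holds with $K=H_i$ and $\delta=1/(2H_i)$. We get $\mathbb P_i(T_i>k)\le2\cdot2^{-k/(2H_i)}$, which proves the second inequality.

*Stopping at (b).* Apply Lemma 1 to the truncation indicators exactly as we did to the lengths. Since $\hat T_{t-1}\le\theta_t/2$, (6) gives $d_t\le\epsilon/4$. So on an event $\mathcal F$ of probability greater than $1-\alpha/2$, every iteration has

$$(1-\epsilon/3)\,p_t-\epsilon/4\le\hat p_t\le(1+\epsilon/2)\,p_t+\epsilon/4.\tag{12}$$

If (a) fails and (b) holds, then $\hat p_t<\epsilon\Delta\hat T_t\le\epsilon(1+\epsilon)$. On $\mathcal F$ this gives $(1-\epsilon/3)p_t\le\epsilon(3/2+\epsilon)$, and so

$$2(1-\epsilon)p_t\le2\Big(1-\frac{2\epsilon}3\Big)\Big(1-\frac\epsilon3\Big)p_t\le3\epsilon\Big(1-\frac{2\epsilon}3\Big)\Big(1+\frac{2\epsilon}3\Big)\le3\epsilon.$$

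All the claims therefore hold on $\mathcal E\cap\mathcal F$. ∎

This completes the proof of the main guarantees. The same event covers the second estimate.

**Theorem 3.3.** *Let the MC be finite and irreducible. With probability greater than $1-\alpha$, every iteration with $p_t<1/2$ satisfies*

$$\left|\frac{\tilde\pi_t-\pi_i}{\tilde\pi_t}\right|\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{p_t}{1-p_t}\max(2Z_{\max}(i)-1,1)+\frac{2\epsilon}{1-\epsilon}.$$

*Proof.* Work on $\mathcal E\cap\mathcal F$, and write $\pi_i/\tilde\pi_t=uv$ with

$$u=\frac{1-\beta_t}{1-p_t},\qquad v=\frac{\hat T_t}{\mu_t}\cdot\frac{1-p_t}{1-\hat p_t}.$$

By (12), $|\hat p_t-p_t|\le\epsilon/2\le\epsilon(1-p_t)$. With (7), this gives $\frac{1-\epsilon}{1+\epsilon}\le v\le\frac{1+\epsilon}{1-\epsilon}$. By (5) and (10),

$$|1-u|=\frac{|\beta_t-p_t|}{1-p_t}\le\frac{p_t}{1-p_t}\max(2Z_{\max}(i)-1,1).$$

Finally, $|1-uv|\le v|1-u|+|1-v|$. ∎

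The refined running times need only a number $R$ such that

$$R\ge1/\pi_i\qquad\text{and}\qquad\mathbb P_i(T_i>k)\le2\cdot2^{-k/R}\quad\text{for all }k\ge0.\tag{13}$$

For finite MCs, $R=2H_i$ qualifies by (2) and the tail bound above. Writing $\kappa=1/(1-2^{-1/R})$, we obtain from (5) and (13)

$$\beta_t\le2\pi_i\kappa\,2^{-\theta_t/R}.\tag{14}$$

**Theorem 3.4.** *Suppose (13) holds, as it does for finite irreducible MCs with $R=2H_i$. Each of the following holds with probability greater than $1-\alpha$.*

**(a)** *If $D=\frac1{\pi_i}-\frac{1+\epsilon}{(1-\epsilon)\Delta}>0$, then $S=\tilde O\big(\frac{\ln(1/\alpha)}{\epsilon^2}R\ln A\big)$, where $A=\kappa/D$.*

**(b)** *In all cases, $S=\tilde O\big(\frac{\ln(1/\alpha)}{\epsilon^2}\frac R\alpha\ln A'\big)$, where $A'=\pi_i\big(\frac1{\epsilon\Delta}+\kappa\big)$.*

*Proof.* Both $A$ and $A'$ are at least $\pi_i\kappa\ge\pi_iR/\ln2\ge1/\ln2$, so their logarithms exceed a positive constant. Work on $\mathcal E$. By (8), it suffices to bound $\theta_{t_{\max}}$.

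(a) Take the first $t$ with $\theta_t>R\log_2(2A)$. By (14), $1/\pi_i-\mu_t<D$. If iteration $t$ is reached, then $\hat T_t\ge(1-\epsilon)\mu_t>(1+\epsilon)/\Delta$, and the algorithm stops. Hence $\theta_{t_{\max}}\le2R\log_2(2A)$.

(b) Take the first $t$ with $\theta_t>R\log_2(24A'/\alpha)$, and put $s=2^{-\theta_t/R}$. Since $p_t\le2s$, Markov's inequality shows that iteration $t$ is reached and has $\hat p_t>4s/\alpha$ with probability at most $\alpha/2$. If it is reached and has $\hat p_t\le4s/\alpha$, then (14) gives

$$\frac{6\pi_i\hat p_t}{\epsilon\Delta}+\beta_t\le\frac{24A's}\alpha<1.$$

Thus $\hat p_t<\epsilon\Delta\mu_t/6\le\epsilon\Delta\hat T_t$, and the algorithm stops. Hence $\theta_{t_{\max}}\le2R\log_2(24A'/\alpha)=O(\frac R\alpha\ln A')$. ∎

### 3.2 Countable-state space Markov chains

For countable MCs, only the choice of $W$ in (11) changes. We use the Lyapunov hypothesis of [1].

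**Assumption 3.5.** *There are $V:\Sigma\to\mathbb R_+$ and constants $\nu,\gamma>0$ and $b\ge0$ such that:*

1. *$B=\{x:V(x)\le b\}$ is finite;*
2. *$|V(y)-V(x)|\le\nu$ whenever $P_{xy}>0$;*
3. *$\mathbb E_x[V(X_1)-V(x)]<-\gamma$ for $x\notin B$.*

For $i\in B$, let $H_i^B$ be the maximal hitting time of $i$ for the MC observed only at its visits to $B$. That MC is finite and irreducible, so $1\le H_i^B<\infty$. Fix any $\eta>0$ and $\rho\in(0,1)$ with

$$\mathbb E_x\big[e^{\eta(V(X_1)-V(x))}\big]\le\rho\qquad(x\notin B).\tag{15}$$

The constants that [1] takes from [4] have this property. For an explicit pair, lower $\gamma$ if necessary so that $\gamma\le\nu$. Then $\eta=\gamma/(2\nu^2)$ and $\rho=1-\gamma^2/(4\nu^2)$ work, because $e^u\le1+u+u^2$ for $|u|\le1$.

Define $c=e^{\eta\nu}-\rho$, $K=1+cH_i^B$ and $R_i=4K/(1-\rho)$. Since $cK\le2e^{2\eta\nu}H_i^B$,

$$R_i\le\frac{8H_i^Be^{2\eta\nu}}{(1-\rho)(e^{\eta\nu}-\rho)},$$

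which is the order required in [1].

**Theorem 3.6.** *Under Assumption 3.5, for $i\in B$, with probability greater than $1-\alpha$ every iteration satisfies*

$$\left|\frac{\hat\pi_t-\pi_i}{\hat\pi_t}\right|\le2(1-\epsilon)\,\frac{2^{-\theta_t/R_i}}{1-2^{-1/R_i}}\,\pi_i+\epsilon.$$

The corresponding bound in [1] has leading constant 4.

**Theorem 3.7.** *Under Assumption 3.5, for $i\in B$, both parts of Theorem 3.4 hold with $R=R_i$.*

*Proof of both theorems.* By (9), (14) and Theorem 3.4, it suffices to verify (13) for $R=R_i$.

Let $g(x)$ be the expected number of times $0\le k<T_i$ with $X_k\in B$, starting from $x$. Then $Qg=g-\mathbf 1_B$. On $B$, $g$ is the mean hitting time of $i$ for the observed MC, so $g\le H_i^B$ there. Stopping at the first entry to $B$ extends this bound to all states. Set

$$U=e^{\eta(V-b)},\qquad W=K+U+cg.$$

- Off $B$, we have $U>1$, and (15) gives $QW\le W-(1-\rho)U$.
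- On $B$, we have $U\le1$, so $QU\le e^{\eta\nu}U\le U+e^{\eta\nu}-1$. Hence $QW\le W+e^{\eta\nu}-1-c=W-(1-\rho)$.

In both cases $QW\le W-(1-\rho)\max(U,1)$. Also $K\le W\le2K\max(U,1)$, and $U(i)\le1$. So (11) holds with $\delta=(1-\rho)/(2K)=2/R_i$, and

$$\mathbb P_i(T_i>k)\le2(1-2/R_i)^k\le2\cdot2^{-k/R_i}.$$

Summing the first inequality over $k$ gives $1/\pi_i\le R_i$. ∎

## 4 Examples: a cycle and the MM1 queue

A cycle shows that the printed bound on $t_{\max}$ must be corrected. Let $\epsilon=3/4$ and $\Delta=2^{-k}$, with $k\ge1$. Take a directed cycle on more than $2^{k+1}$ states, made aperiodic by a holding probability of $1/2$ at one state other than $i$. For $t\le k+1$ every walk is truncated, so $\hat p_t=1$ and $\hat\pi_t=2^{-t}$. Neither stopping test holds for $t\le k$, and (a) holds at $t=k+1$. On every run, therefore,

$$t_{\max}=k+1=\left\lfloor1+\log_2\frac1{\epsilon\Delta}\right\rfloor>\log_2\frac1{\epsilon\Delta}>\ln\frac1{\epsilon\Delta}.$$

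The MM1 queue shows that the shorter tail argument can also be sharper. The queue length rises by one with probability $q<1/2$, and otherwise falls by one or stays at $0$. Take $V(x)=x$, $B=\{0\}$, $\nu=1$ and $\gamma=(1-2q)/2$, with the explicit $\eta$ and $\rho$ above. Then $H_0^B=1$ and $c\le\gamma$, so $R_0\le32/\gamma^2$. For the same constants, the expression in [1] has order $1/\gamma^3$.

## 5 Summary

We have reproved the guarantees of [1] for the original algorithm, with the iteration count corrected. Correctness and convergence follow from Lemma 1, a union bound and a deterministic induction. The error bounds need two further facts about the killed kernel $Q$: a telescoping sum for the bias and the one-step inequality (11) for the tail. The latter treats finite and countable state spaces alike.
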